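# Uniform Analysis of Exchange Ratio for Exchange Monte Carlo Method in Subanalytic Families

Claude

*Autonomous unpublished manuscript*

***Abstract*— The temperatures of the exchange Monte Carlo method are often chosen from an incomplete beta function law for the average exchange ratio. For singular energy functions, this law has been proved for one fixed energy in the low temperature limit. In this paper, we prove it at finite temperature, uniformly over any globally subanalytic family of energies and priors. Each member of the family has a bounded number of critical temperatures. Away from them, the symmetrized Kullback divergence is governed by a piecewise constant rational exponent, and the law holds with the heat capacity as its parameter. The error is $O(D^{-2})$ per unit of logarithmic temperature, where $D$ is the logarithmic distance to the critical temperatures, and this order is optimal. We then determine, up to an additive constant, the least number of temperatures that achieves a prescribed exchange ratio. The constants are not explicit, but they do not depend on the member of the family or on the range of temperatures.**

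## I. INTRODUCTION

Markov chain Monte Carlo sampling becomes slow when the target has high energy barriers or a singular set of ground states. The exchange Monte Carlo (MC) method [7] addresses this by running chains at several temperatures and exchanging their states. Its performance depends on the average exchange ratio between neighboring temperatures, which is commonly controlled through the symmetrized Kullback divergence [8].

For a system of constant heat capacity, the average exchange ratio was calculated by Kofke [9], who also related it to the entropy difference. Predescu, Predescu and Ciobanu [14] formulated the incomplete beta function law, which they justified for general systems in the limit of close temperatures. They also proposed an empirical version based on the heat capacity. Rigorous expansions are known for close temperatures and a fixed target [16], and for product targets of large dimension [1].

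Nagata and Watanabe [11] treated analytic energy functions whose Hessian may be degenerate. They expressed the low temperature limits of the divergence and of the exchange ratio, for a small temperature step, by the largest pole of a zeta function. The limit for an arbitrary fixed temperature ratio is given in [12]. The underlying convergence of a fixed exponential family to a gamma law is studied in [2].

These limits are taken with the energy held fixed. In Bayesian learning, however, the energy changes with the sample. Moreover, a ladder of temperatures passes through ranges in which the pole does not describe the distribution. Related crossovers near singularities were studied in [18]. A limit theorem alone also gives no bounded estimate of the error accumulated along a long ladder.

In this paper, we obtain estimates at finite temperature which are uniform over a subanalytic family of models. They hold for steps of any size that avoid a bounded number of windows of bounded logarithmic width. The error in the exchange ratio has the optimal order and is summable along every ladder. This determines the required number of temperatures up to a bounded error, with the windows included.

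Section II describes the method, and Section III the design problem. Section IV contains the theorems and their proofs. Section V treats the case of [11], optimality and Bayesian learning, and Section VI concludes.

## II. EXCHANGE MONTE CARLO METHOD

Let $H\ge0$ and $\varphi\ge0$ be functions on $\mathbb R^d$, and put

$$p_\beta(w)=\frac{1}{Z(\beta)}e^{-\beta H(w)}\varphi(w),$$

where $0<Z(\beta)<\infty$ for all $\beta>0$. The parameter $\beta$ is the product $nt$ of [11], and we call it a temperature, following that paper. The heat capacity is

$$c(\beta)=\beta^2\,\mathrm{Var}_\beta(H)=\beta^2(\log Z)''(\beta).$$

The method runs one chain at each temperature of a ladder $\beta_0<\dots<\beta_K$. States $w,w'$ at neighboring temperatures $\beta<\beta'$ are exchanged with probability $\min\{1,e^{(\beta'-\beta)(H(w')-H(w))}\}$. The average exchange ratio is therefore

$$J(\beta,\beta')=\iint\min\{p_\beta(w)p_{\beta'}(w'),\,p_\beta(w')p_{\beta'}(w)\}\,dw\,dw'.$$

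We use three elementary properties of $J$.

First, $J=\Pr(H<H')+\Pr(H\le H')$, where $H,H'$ are independent energies at $\beta,\beta'$. The energy is stochastically decreasing in $\beta$. Hence $J$, which is continuous, does not increase when $[\beta,\beta']$ is enlarged.

Second, $1-J$ is half the $L^1$ distance between $p_\beta\otimes p_{\beta'}$ and $p_{\beta'}\otimes p_\beta$, so it is at most $\|p_\beta-p_{\beta'}\|_{L^1}$. Since $\partial_bp_b=-(H-E_bH)p_b$,

$$1-J\le\int_\beta^{\beta'}\sqrt{c(b)}\,\frac{db}{b}.\tag{1}$$

Third, let $\delta=\beta'-\beta$, and let $F$ be the distribution function of the energy at $\beta$. For independent $H_1,H_2$ with this law, $J=E[e^{-\delta\max(H_1,H_2)}]/E[e^{-\delta H_1}]$. Thus

$$J=\frac{\delta Z(\beta)}{Z(\beta')}\int e^{-\delta s}F(s)^2ds,\qquad 1-J=\frac{\delta Z(\beta)}{Z(\beta')}\int e^{-\delta s}F(s)(1-F(s))\,ds.\tag{2}$$

All these quantities are determined by the volume function

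$$W(s)=\int_{H(w)\le s}\varphi(w)\,dw,$$

because integration by parts gives

$$Z(\beta)=\beta\int e^{-\beta s}W(s)\,ds,\qquad Z(\beta)F(s)=e^{-\beta s}W(s)+\beta\int_{-\infty}^se^{-\beta y}W(y)\,dy.\tag{3}$$

The values of $J$ and $c$ do not change if $W$ is multiplied by a constant, if the energy is translated, or if energy and temperature are rescaled reciprocally.

## III. DESIGN OF EXCHANGE MONTE CARLO METHOD

For a step $\beta<\beta'$ we write $L=\log(\beta'/\beta)$. Its symmetrized Kullback divergence is

$$I=\int(p_\beta-p_{\beta'})\log\frac{p_\beta}{p_{\beta'}}\,dw=(\beta'-\beta)\int_\beta^{\beta'}c(b)\frac{db}{b^2}.$$

We define two averages of the heat capacity,

$$\hat c=\frac{I}{4\sinh^2(L/2)},\qquad \bar c=\frac1L\int_\beta^{\beta'}c(b)\frac{db}{b}.$$

The first is the mean of $c$ on $[\beta,\beta']$ with weight $b^{-2}db$.

The solvable case [9], [14] is $W(s)=s_+^\lambda$, where $s_+^0$ denotes the indicator of $s\ge0$. Here $c\equiv\lambda$. For $\lambda>0$, the variable $\beta H$ has the gamma law of shape $\lambda$. So $J=2\Pr(\log(Y'/Y)>L)$ for independent gamma variables $Y,Y'$, and this equals

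$$B(\lambda,L)=\gamma_\lambda\,\lambda\int_L^\infty e^{-\lambda y}(1+e^{-y})^{-2\lambda}dy,\qquad\gamma_\lambda=\frac{\Gamma(2\lambda+1)}{\Gamma(\lambda+1)^2}.\tag{4}$$

This is the incomplete beta function law. We put $B(0,L)=1$, which is the value of $J$ for $\lambda=0$. As $L\to0$,

$$B(\lambda,L)=1-A(\lambda)L+O(L^3),\qquad A(\lambda)=\frac{\Gamma(\lambda+\frac12)}{\sqrt\pi\,\Gamma(\lambda)}.\tag{5}$$

For $0<a<1$, let $K_a(\beta_*,\beta^*)$ be the least number of steps of a ladder from $\beta_*$ to $\beta^*$ whose average exchange ratios are all at least $a$. Define $h_a(\lambda)$ by

$$B\bigl(\lambda,1/h_a(\lambda)\bigr)=a,\qquad h_a(0)=0.$$

In the solvable case, $h_a(\lambda)$ is the number of steps per unit of $\log\beta$.

**Lemma 1:**

(a) For $\lambda>0$, we have $4^{-\lambda}\lambda\le-\partial_L\log B\le\lambda$.

(b) For $0\le\lambda\le M$, we have $|\partial_\lambda B|\le C_MLe^{-\lambda L}$.

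(c) The function $h_a$ is smooth on $(0,\infty)$, and

$$4^{-\lambda}\lambda\le h_a(\lambda)\log(1/a)\le\lambda,\qquad h_a(\lambda)\le\sqrt\lambda/(1-a).$$

(proof) The factor $(1+e^{-y})^{-2\lambda}$ in (4) increases from $4^{-\lambda}$ to $1$, which gives (a).

For $L\le1$, (b) follows by writing $1-B$ as the same integral over $[0,L]$. For $L\ge1$, write

$$B=\gamma_\lambda e^{-\lambda L}\Bigl(1-\lambda\int_0^\infty e^{-\lambda x}\bigl[1-(1+e^{-L-x})^{-2\lambda}\bigr]dx\Bigr).$$

The integrand and its $\lambda$-derivative are $O((1+x)e^{-x})$, so (b) holds here too.

In (c), smoothness follows from the implicit function theorem, and the first bounds follow by integrating (a). The last bound is (1) in the solvable case. (Q.E.D)

## IV. MAIN RESULT

A set is *globally subanalytic* if it is obtained from semialgebraic sets, and from graphs of real analytic functions restricted to compact cubes, by finitely many Boolean operations, products and projections. A function is globally subanalytic if its graph is. We omit the word "globally".

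A *subanalytic family* consists of a subanalytic set $\Theta$ and subanalytic functions $H,\varphi:\Theta\times\mathbb R^d\to[0,\infty)$ such that $0<\int\varphi(\theta,w)dw<\infty$ for every $\theta\in\Theta$. We assume no continuity, compactness or nondegeneracy. Constants $C$ may change from line to line. **They depend on the family, but never on $\theta$ or on the temperatures.**

Given *critical temperatures* $b_1,\dots,b_N>0$, not necessarily distinct, and a number $D_0$, put

$$D(\beta)=\min_i|\log(\beta/b_i)|.$$

The components of $\{\beta:D(\beta)\ge D_0\}$ are called *regular intervals*. Their complement has total logarithmic length at most $2ND_0$.

We begin with the symmetrized Kullback divergence.

**Theorem 1:** For every subanalytic family there are constants $N,D_0,C$ and a finite set $\Lambda$ of nonnegative rational numbers with the following property. For each $\theta$ one can choose $N$ critical temperatures, and an exponent $\lambda\in\Lambda$ for each regular interval, such that all $\beta<\beta'$ in that interval satisfy

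$$|c(\beta)-\lambda|\le\frac{C}{D(\beta)},\qquad\left|\frac{I}{4\sinh^2(L/2)}-\lambda\right|\le\frac{C}{D(\beta)}.$$

The proof uses three published facts.

**(F1) Integration** [3, Theorem 1.3], extending [4]. The function $W(\theta,s)$ is *constructible*. That is, it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions.

**(F2) Preparation** [10], [13]. We need the following consequence of the preparation theorem for log-analytic functions of order one. Let $W(\theta,s)\ge0$ be constructible. For each $\theta$, a bounded number of points cut the $s$-axis into intervals, on each of which

$$W(s)=\alpha\,|s-z|^p\,\bigl|\log|s-z|-\xi\bigr|^q\,U(s),\qquad C^{-1}\le U\le C.$$

The real numbers $\alpha\ge0$, $z$ and $\xi$ depend on $\theta$ and on the interval. The exponents $p,q$ belong to a fixed finite subset of $\mathbb Q$.

**(F3) O-minimality** [5], [6]. Let $f(\theta,x)$, with $x\in\mathbb R$, be composed of subanalytic functions, $\exp$ and $\log$. For each $\theta$, its domain in $x$ is a union of a bounded number of points and open intervals. On each of these intervals $f$ is $C^2$, and $f'$ and $f''$ are monotone.

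From now on we write $\tau=\log\beta$, and we also regard $D$ as a function of $\tau$.

**Lemma 2:** There is a finite set $\Lambda\subset\mathbb Q\cap[0,\infty)$ such that, for each $\theta$, there are sets $S,T\subset\mathbb R$, each containing $0$ and having at most $C$ elements, with the following properties.

(a) Outside $S$, the function $W$ is $C^1$ and $W'(s)\le CW(s)/\mathrm{dist}(s,S)$.

(b) Let $z\in S$. On each component of $\mathbb R\setminus T$, either $W(z+e^{-\tau})$ vanishes identically, or $G(\tau)=-\log W(z+e^{-\tau})$ is finite and $C^2$. In the latter case there is $\lambda\in\Lambda$ such that

$$|G'(\tau)-\lambda|\le C/r,\qquad|G''(\tau)|\le C/r^2\qquad\text{whenever }r=\mathrm{dist}(\tau,T)\ge4.$$

(proof) Subdivide the intervals of (F2) at the points where $|\log|s-z|-\xi|=1$. Where this quantity is less than $1$, we have $|s-z|\asymp e^\xi$, and the quantity itself is comparable to $e^{-\xi}|s-z\mp e^\xi|$. Thus, after renaming the data, on each interval

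$$W(s)\asymp\alpha\,|s-z'|^p\bigl(1+\bigl|\log|s-z'|-\xi\bigr|\bigr)^q\tag{6}$$

with uniform constants. Let $S$ consist of $0$, all endpoints, all centers $z'$, and the points given by (F3) for $\log W$.

We use the following observation. If $f'$ is monotone on $[x-\rho,x+\rho]$, then $f'(x)$ lies between the two one-sided difference quotients. Hence

$$|f'(x)|\le\rho^{-1}\operatorname*{osc}_{[x-\rho,x+\rho]}f.\tag{7}$$

If $\alpha=0$, (a) is trivial. Otherwise take $\rho=\mathrm{dist}(s,S)/2$. On $[s-\rho,s+\rho]$, the distance to $z'$ varies by a factor of at most $3$. By (6), $\log W$ has bounded oscillation there, and (7) gives (a).

Let $T$ consist of $0$, the numbers $-\xi$, the numbers $-\log|z-z'|$ for distinct $z,z'\in S$, and the points given by (F3) for the functions $G$. In applying (F3), we treat $z$ as an additional parameter.

As $\tau$ runs over a component of $\mathbb R\setminus T$, the point $s=z+e^{-\tau}$ stays in one interval on which (6) holds. Suppose that $\alpha>0$ there. For $r\ge1$ we have $|s-z'|\asymp\max(e^{-\tau},|z-z'|)$, and the same term attains the maximum throughout the component. Consequently, for $r\ge1$,

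$$G(\tau)=p\tau-q\log(1+|\tau+\xi|)+\text{const}+O(1),$$

where $(p,q)$ is replaced by $(0,0)$ if the maximum is $|z-z'|$.

For $r\ge2$, the function $G(\tau)-p\tau$ thus has bounded oscillation on the window of radius $r/2$. By (7), $|G'-p|\le C/r$. For $r\ge4$, applying (7) to $G'$ gives $|G''|\le C/r^2$. Since $G'\ge0$, we may take $\lambda=\max(p,0)$. (Q.E.D)

**Lemma 3:**

(a) There is a constant $\kappa\ge1$ such that, for every $\tau$, some $z\in S$ satisfies

$$W(z+e^{-\tau}y)\le e^{\kappa(1+y)}\,W(z+e^{-\tau})\qquad\text{for all }y\in\mathbb R.\tag{8}$$

We then say that $z$ is *dominant at* $\tau$.

(b) For all $\beta<\beta'$, we have $\int_\beta^{\beta'}\sqrt{c(b)}\,db/b\le C(1+L)$.

(proof) Let $\kappa\ge1$ be at least twice the constant of Lemma 2(a). For $b>0$ put $f(s)=e^{-bs}W(s)$. On the set $\{\mathrm{dist}(s,S)\ge\kappa/b\}$ we have

$$f'\le-bf/2.\tag{9}$$

The leftmost component of this set lies in $s<0$, where $f=0$. Every other component begins at a point $z'+\kappa/b$ with $z'\in S$. If instead $|s-z'|\le\kappa/b$, monotonicity of $W$ gives $f(s)\le e^{2\kappa}f(z'+\kappa/b)$.

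Therefore $f\le e^{2\kappa}f(z+\kappa/b)$ everywhere, where $z\in S$ maximizes the right side. Taking $b=\kappa e^\tau$ gives (8).

For (b), let $X$ have density $bf(s)/Z(b)$. It is the sum of the energy at $b$ and an independent exponential variable of mean $1/b$. Hence its density is at most $b$, and $\sqrt{c(b)}/b\le\sqrt{\mathrm{Var}X}$. By (9),

$$E[\mathrm{dist}(X,S)^2]\le\frac{\kappa^2}{b^2}+|S|\int_0^\infty\Bigl(\frac\kappa b+x\Bigr)^2be^{-bx/2}dx\le\frac C{b^2}.$$

Let $\Delta_j$ and $m_j$ be the lengths and midpoints of the gaps between consecutive points of $S$. Put $\chi_j=1\{X>m_j\}$ and $\pi_j(b)=E\chi_j$. The point of $S$ nearest to $X$ is $\min S+\sum_j\Delta_j\chi_j$, and the $\chi_j$ have nonnegative covariances. It follows that

$$\sqrt{\mathrm{Var}X}\le\frac Cb+\sum_j\Delta_j\sqrt{\pi_j(1-\pi_j)},$$

$$-\pi_j'(b)=\mathrm{Cov}(X,\chi_j)\ge\Delta_j\pi_j(1-\pi_j)-\frac Cb\sqrt{\pi_j(1-\pi_j)}.$$

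Either $\pi_j\equiv1$, or $0<\pi_j<1$ for all $b$. In both cases,

$$\Delta_j\sqrt{\pi_j(1-\pi_j)}\le\frac Cb-\frac{d}{db}\bigl(2\arcsin\sqrt{\pi_j}\bigr).$$

Summing over $j$ and integrating proves (b). (Q.E.D)

To compare $W$ with a pure power, we use the norm

$$\|g\|=\int|g(y)|\,(e^{-y/10}+e^{-10y})\,dy.$$

A nondecreasing function $v$ is called *admissible* if

$$v(1)\ge\tfrac12,\qquad0\le v(y)\le C_0\min(e^{y/20},e^{20y}),$$

where $C_0$ is a sufficiently large constant of the family. Admissible functions have bounded norm.

**Lemma 4:** There are constants $N,D_0,M$ and, for each $\theta$, $N$ critical temperatures with the following property. For each regular interval there are $z\in\mathbb R$, $\lambda\in\Lambda$ and a $C^2$ function $G$ such that, on this interval,

$$0\le G'\le M,\qquad|G'-\lambda|\le C/D,\qquad|G''|\le C/D^2.\tag{10}$$

Moreover, $v_\tau(y)=e^{G(\tau)}W(z+e^{-\tau}y)$ is admissible and satisfies

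$$\bigl\|v_\tau-y_+^{G'(\tau)}\bigr\|\le C/D(\tau)^2.\tag{11}$$

(proof) For each component $O$ of $\{\mathrm{dist}(\tau,T)>4\}$ and each $z\in S$, let $O_z$ be the set of points of $O$ at which $z$ is dominant. Let $T^*$ consist of the points of $T$ and $T\pm4$, together with the finite infima and suprema of all nonempty $O_z$. The critical temperatures are the exponentials of the points of $T^*$. Their number is bounded.

Take $D_0\ge8$. A regular interval lies in one component of $\mathbb R\setminus T^*$, which in turn lies in some $O$. Choose $z$ dominant at one point of the regular interval. By (8), $W(z+e^{-\tau})>0$ at that point. Lemma 2(b) then gives $G$ and $\lambda$ satisfying (10), with $0\le G'\le M$ on all of $O$. Note that $v_\tau(1)=1$.

Fix $\tau$ in the regular interval, and write $D=D(\tau)$ and $\eta=G'(\tau)$. The set $O_z$ meets the component of $\mathbb R\setminus T^*$ containing $\tau$, but its infimum and supremum lie outside that component. Hence the same $z$ is dominant at points $\tau_1,\tau_2\in O$ with

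$$\tau_1\le\tau-D+1,\qquad\tau_2\ge\tau+D-1.$$

Dominance at $\tau_2$ and monotonicity of $W$ give

$$v_\tau(y)\le e^\kappa\exp(e^{D-1}y)\qquad(y\le0).\tag{12}$$

For $1\le y\le e^{\tau-\tau_1}$, the bound $G'\le M$ gives $v_\tau(y)\le y^M$. Combining this with dominance at $\tau_1$ for larger $y$, we get

$$v_\tau(y)\le e^\kappa y^M\exp(\kappa e^{1-D}y)\qquad(y\ge1).$$

Thus $v_\tau$ is admissible once $D_0$ and $C_0$ are large.

For $|\log y|\le D/2$, Taylor's formula and Lemma 2(b) give

$$\log v_\tau(y)=G(\tau)-G(\tau-\log y)=\eta\log y+O\bigl((\log y)^2/D^2\bigr).$$

The error term is bounded, so $|v_\tau(y)-y^\eta|\le Cy^\eta(\log y)^2/D^2$. This range contributes $O(D^{-2})$ to (11).

The range $y\le0$ contributes $O(e^{-D})$ by (12). On $0<y<e^{-D/2}$ both functions lie in $[0,1]$, and on $y>e^{D/2}$ both are at most $Ce^{y/20}$. These two ranges contribute $O(e^{-D/2})$. (Q.E.D)

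(proof of Theorem 1) Put $Z_v(b)=b\int e^{-by}v(y)dy$. For $1\le b\le2$, the values $Z_v(b)$, $Z_v'(b)$ and $Z_v''(b)$ are uniformly bounded linear functionals for $\|\cdot\|$. For admissible $v$ we also have $Z_v(b)\ge e^{-2}/2$. Hence $v\mapsto(\log Z_v)''(1)$ is Lipschitz on admissible functions.

By (3), its value at $v_\tau$ is $c(\beta)$. Its value at $y_+^\eta$, which is admissible for $0\le\eta\le M$, is $\eta$. Therefore (11) gives

$$|c(\beta)-G'(\tau)|\le C/D^2.\tag{13}$$

Together with (10), this proves the first assertion.

The number $\hat c$ is the mean of $c(\beta e^x)$ over $0\le x\le L$ with weight $e^{-x}$. In this range $1/D(\beta e^x)\le(1+x)/D(\beta)$, and the mean of $x$ is at most $1$. This proves the second assertion. (Q.E.D)

Since $\Lambda$ is finite, we may enlarge $D_0$ and $M$ so that $\lambda/2\le c\le M$ on each regular interval. We fix these choices and turn to the exchange ratio.

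**Theorem 2:** In the setting of Theorem 1, let $\beta<\beta'$ belong to one regular interval, with exponent $\lambda$. Put

$$\Omega=\int_\beta^{\beta'}\frac{db}{b\,D(b)^2}.$$

Then, with no restriction on $L$,

$$|J-B(\bar c,L)|\le C\,\Omega,\tag{14}$$

$$\left|J-B\Bigl(\frac{I}{4\sinh^2(L/2)},L\Bigr)\right|\le C\bigl(1+Le^{-\lambda L/2}\bigr)\Omega.\tag{15}$$

(proof) Translate the energy so that $z=0$. Put $\tau'=\log\beta'$ and $\bar\eta=(G(\tau')-G(\tau))/L$.

Since $D\ge1$ and $D$ is $1$-Lipschitz in $\tau$, we have $D^{-2}\le C\Omega(1+1/L)$ throughout $[\tau,\tau']$. By (10), $G'$ differs from $\bar\eta$ by at most $C\Omega$ there. Also $\|y_+^\eta-y_+^{\bar\eta}\|\le C|\eta-\bar\eta|$ for $0\le\eta\le M$. Hence (11) gives

$$\|v_\tau-y_+^{\bar\eta}\|+\|v_{\tau'}-y_+^{\bar\eta}\|\le C\Omega(1+1/L).\tag{16}$$

We first prove

$$|J-B(\bar\eta,L)|\le C\Omega.\tag{17}$$

For this purpose define

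$$Q^b_g(s)=e^{-bs}g(s)+b\int_{-\infty}^se^{-by}g(y)\,dy.$$

*Case 1: $L\le\log2$.* Put $\epsilon=e^L-1$, so that $\epsilon\le\min(1,2L)$. Measure the energy in units of $1/\beta$. By (2) and (3), $1-J=\epsilon\,\Psi(v_\tau)$, where

$$\Psi(v)=\frac{Z_v(1)}{Z_v(1+\epsilon)}\int e^{-\epsilon s}F_v(1-F_v)\,ds,\qquad F_v=\frac{Q_v^1}{Z_v(1)}.$$

For any $g$ of finite norm, Fubini's theorem gives

$$\int_{-\infty}^0e^{-s}|Q_g^1(s)|\,ds\le2\int_{-\infty}^0e^{-2y}|g|\,dy\le C\|g\|,$$

$$\int_0^\infty|Z_g(1)-Q_g^1(s)|\,ds\le\int_0^\infty(1+y)e^{-y}|g|\,dy\le C\|g\|.$$

Let $v,\tilde v$ be admissible. Apply these bounds to $g=v-\tilde v$ and to $g=\tilde v$, using $F_v$ for $s<0$ and $1-F_v$ for $s>0$. They show that the integral in $\Psi$ is bounded, and that

$$\int e^{-\epsilon s}|F_v-F_{\tilde v}|\,ds\le C\|v-\tilde v\|.$$

Since $x(1-x)$ is $1$-Lipschitz on $[0,1]$, the functional $\Psi$ is Lipschitz on admissible functions, uniformly in $\epsilon$. The solvable case gives $1-B(\bar\eta,L)=\epsilon\Psi(y_+^{\bar\eta})$. Now (17) follows from (16) and $\epsilon\le2L$.

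*Case 2: $L>\log2$.* Put $b=e^{-L}<1/2$. In (2) and (3), rescale the energy by $\beta'$ in $Z(\beta')$ and in $Z(\beta)F$, and by $\beta$ in $Z(\beta)$. This yields

$$J=e^{-\bar\eta L}\frac{\Phi(v_{\tau'})}{Z_{v_\tau}(1)\,Z_{v_{\tau'}}(1)},\qquad\Phi(v)=(1-b)\int e^{-(1-b)s}Q_v^b(s)^2ds.\tag{18}$$

For admissible $v$ we have $0\le Q_v^b(s)\le Ce^{s/20}$, uniformly in $b$. By Fubini's theorem,

$$\int e^{-(19/20-b)s}|Q_g^b(s)|\,ds\le\Bigl(1+\frac{b}{19/20-b}\Bigr)\int e^{-19y/20}|g|\,dy\le C\|g\|.$$

So $\Phi$ is bounded and Lipschitz on admissible functions, uniformly in $b$. If both $v_\tau$ and $v_{\tau'}$ are replaced by $y_+^{\bar\eta}$, the expression for $J$ in (18) becomes $B(\bar\eta,L)$. Again (17) follows from (16).

By (13), $|\bar c-\bar\eta|\le C\Omega/L$. Lemma 1(b) therefore turns (17) into (14).

Finally, (10) and (13) bound the oscillation of $c$ on $[\beta,\beta']$, and hence $|\hat c-\bar c|$, by $C\Omega(1+1/L)$. Both averages lie in $[\lambda/2,M]$, where $|\partial_\lambda B|\le CLe^{-\lambda L/2}$. This proves (15). (Q.E.D)

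The integral of $D^{-2}\,d\tau$ over all regular intervals is at most $2N/D_0$. Thus, on any ladder, the errors in (14) have a bounded sum over all the steps contained in regular intervals.

For a geometric ladder $\beta_k=\beta_0e^{kL}$, at most $N(2D_0/L+2)$ steps are not contained in a regular interval. So (15) gives

$$\sum_{k\in\mathbb Z}\left|J_k-B\Bigl(\frac{I_k}{4\sinh^2(L/2)},L\Bigr)\right|\le C_L,$$

uniformly in $\theta$ and $\beta_0$. In this sense, the divergences determine the exchange ratios along the whole temperature axis, up to a bounded total error.

The next theorem has no excluded temperatures.

**Theorem 3:** For every subanalytic family and every $0<a<1$ there is a constant $C_a$ such that, for all $\theta$ and all $0<\beta_*<\beta^*<\infty$,

$$\left|K_a(\beta_*,\beta^*)-\int_{\beta_*}^{\beta^*}h_a(c(b))\frac{db}{b}\right|\le C_a.$$

(proof) Constants may now depend on $a$. Start from $\beta_0=\beta_*$, and let $\beta_{k+1}$ be the largest $b\le\beta^*$ with $J(\beta_k,b)\ge a$. This ladder terminates by (1). Monotonicity of $J$ shows by induction that no permitted ladder is ahead of it after $k$ steps, so it has $K_a$ steps. Every step except the last has $J=a$.

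Choose $D_1\ge D_0$, and call the components of $\{D\ge D_1\}$ *cores*. Any step inside a core has $\Omega\le2/D_1$. We take $D_1$ so large that the right side of (14) is at most $a/2$ for such steps.

The complement of the cores consists of at most $N$ intervals of bounded logarithmic length. By Lemma 3(b), the integral of $\sqrt c\,d\tau$ over it is bounded. By (1), it contains a bounded number of steps. By Lemma 1(c), it contributes a bounded amount to $\int h_a(c)\,d\tau$.

At most $4N+1$ steps either contain an endpoint of a core or are the last step. The intersection of such a step with a core has $J\ge a$, and hence $B(\bar c,L)\ge a/2$. Lemma 1(a) gives $\bar cL\le C$. By Lemma 1(c), this intersection also contributes a bounded amount to the integral.

Each remaining step lies in a core and has $J=a$. Since the sum of their $\Omega$ is bounded, it suffices to prove, for each of them,

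$$\Bigl|\int_{\text{step}}h_a(c)\,d\tau-1\Bigr|\le C\Omega.\tag{19}$$

By (14), $|\log(B(\bar c,L)/a)|\le C\Omega$. Here $\bar c>0$, because $J<1$. Lemma 1(a) gives $\bar c\,|L-1/h_a(\bar c)|\le C\Omega$. Since $h_a(\bar c)\le C\bar c$, we obtain

$$|Lh_a(\bar c)-1|\le C\Omega.\tag{20}$$

By Lemma 1(c), for $\lambda\in\Lambda$ and $0\le x\le M$,

$$h_a(x)=h_a(\lambda)+h_a'(\lambda)(x-\lambda)+O((x-\lambda)^2).$$

This includes $\lambda=0$, with $h_a'(0)=1/\log(1/a)$. Apply it to $x=c$ and to $x=\bar c$. The affine terms cancel after integration, so Jensen's inequality and Theorem 1 give

$$\Bigl|\int_{\text{step}}h_a(c)\,d\tau-Lh_a(\bar c)\Bigr|\le C\int_{\text{step}}(c-\lambda)^2d\tau\le C\Omega.$$

Together with (20), this proves (19). (Q.E.D)

In a core with $\lambda>0$, (20) and Theorem 1 give $L=1/h_a(\lambda)+O(1/D)$ for the steps with $J=a$. The shortest ladder constructed above is therefore nearly geometric on each such core, with a ratio that may change from one core to the next.

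## V. DISCUSSION

We discuss three points: the relation to the low temperature limit, the sharpness of the results, and their use in Bayesian learning.

Firstly, consider one analytic energy as in [11]. Let $-\lambda<0$ be the largest pole of $\int H^z\varphi\,dw$, and let $m$ be its order. Under the usual assumptions of that theory, resolution of singularities gives [17]

$$W(s)=s^\lambda R(-\log s)+O(s^{\lambda+\varepsilon})\qquad(s\to+0),\tag{21}$$

where $\varepsilon>0$ and $R$ is a polynomial of degree $m-1$.

For a single model with an integrable prior, (21) can replace subanalyticity, so smooth priors are covered as well. Indeed, take $z=0$, $D=\tau$ and $G(\tau)=\lambda\tau-\log R(\tau)$. Then $v_\tau$ vanishes for $y<0$ and is at most $Cy^\lambda(1+|\log y|)^{m-1}$ for $y>0$. For $|\log y|\le\tau/2$,

$$\log v_\tau(y)=G(\tau)-G(\tau-\log y)+O(e^{-\varepsilon\tau/2}).$$

The conclusions of Lemma 4 thus hold for large $\tau$, and the proofs of Theorems 1 and 2 use nothing else about the model. For Theorem 3 on $[1,n]$, Lemma 3(b) is needed only on a fixed compact interval, where it is trivial.

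Inserting (21) in (3) and its first two derivatives gives

$$c(\beta)=\lambda-\frac{m-1}{\log\beta}+O\Bigl(\frac1{\log^2\beta}\Bigr).\tag{22}$$

Consequently, for bounded $L$ and large $\beta$ and $n$,

$$J=B\Bigl(\lambda-\frac{m-1}{\log\beta},L\Bigr)+O\Bigl(\frac L{\log^2\beta}\Bigr),$$

$$K_a(1,n)=h_a(\lambda)\log n-(m-1)h_a'(\lambda)\log\log n+O(1).$$

Take the temperatures $nt$ and $n(t+\Delta t)$, and let $n\to\infty$. Then $I\to4\lambda\sinh^2(L/2)$ and $J\to B(\lambda,L)$, as in [12]. Expanding in $\Delta t/t$ by (5) gives Theorems 1 and 2 of [11].

Secondly, the orders of the errors cannot be improved. By (22), the order $1/D$ in Theorem 1 is attained whenever $m\ge2$. For Theorem 2 we have the following.

**Proposition 1:** Let $H=w_1w_2$, with the uniform prior on $[0,1]^2$. As $\beta\to\infty$,

$$\lim_{L\to0}\frac{B(\bar c,L)-J}{L}=\frac{1-\log2-\frac12\log^22}{\log^2\beta}+O\Bigl(\frac1{\log^3\beta}\Bigr).$$

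The numerator is $0.066\ldots\ne0$, and the same formula holds with $\hat c$ in place of $\bar c$.

(proof) Let $Y,Y'$ be independent copies of $\beta H$. By (2) and (5), both limits equal

$$\mathcal F=\tfrac12E|Y-Y'|-A(\mathrm{Var}\,Y).$$

Near $e^{-y}$, this is a smooth functional of the unnormalized density of $Y$, in the norm $\int_0^\infty(1+y^2)|\cdot|\,dy$. It vanishes at every gamma density of unit scale. The density of $Y$ is proportional to $(1-\tau^{-1}\log y)e^{-y}$ on $(0,\beta)$. In the same norm, this equals

$$y^{-1/\tau}e^{-y}-\frac{(\log y)^2}{2\tau^2}e^{-y}+O(\tau^{-3}).$$

Let $Y_0$ be a standard exponential variable. We have $E|y-Y_0|=y-1+2e^{-y}$ and $A'(1)=1-\log2$. So the derivative of $\mathcal F$ at $e^{-y}$ in the direction $f(y)e^{-y}$ is $\mathrm{Cov}(k(Y_0),f(Y_0))$, where

$$k(y)=y+2e^{-y}-(1-\log2)(y-1)^2.$$

Hence $\mathcal F=-\frac1{2\tau^2}\mathrm{Cov}(k(Y_0),\log^2Y_0)+O(\tau^{-3})$. Direct integration gives

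$$\mathrm{Cov}(k(Y_0),Y_0^x)=\Gamma(1+x)\bigl[x-1+2^{-x}-(1-\log2)x(1+x)\bigr].$$

Its second derivative at $x=0$ is $\log^22+2\log2-2$, which proves the claim. (Q.E.D)

For any finite choice of critical temperatures, $D\sim\log\beta$ in this example. So the order $D^{-2}$ in Theorem 2 is optimal.

Several exponents are also necessary. Let $H=w_1^2+\theta w_2^2$ with the uniform prior on $[-1,1]^2$ and $0<\theta\le1$. The pole gives $\lambda=1$ for every $\theta$, whereas $c(\beta)$ is close to $1/2$ for $1\ll\beta\ll1/\theta$. The limits of [11], [12] are thus not uniform even for quadratic energies.

Nor can the windows be removed. Let $H=1\{w>\theta\}$ with the uniform prior on $[0,1]$, and let $\beta=\log((1-\theta)/\theta)$ with $\theta$ small. Then $c(\beta)=\beta^2/4$. As $L\to0$, we have $(1-J)/L\to\beta/4$. The law predicts $A(\beta^2/4)$, which is asymptotic to $\beta/(2\sqrt\pi)$ as $\theta\to0$.

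Thirdly, uniformity allows the theorems to be applied to actual posterior distributions. Suppose that the observations take finitely many values $x$. Let $p(x|w)$ be positive and analytic near a compact semianalytic parameter set carrying a subanalytic prior. Put

$$H(\theta,w)=-\sum_x\theta_x\log p(x|w)$$

on that set, where $\theta$ is the vector of empirical frequencies. The posterior for a sample of size $n$ is $p_n$, and all samples of all sizes belong to one subanalytic family. The same is true of least squares for a regression function of bounded polynomial degree in $w$, such as reduced rank regression, with a subanalytic prior. In these models, Theorems 1–3 hold for every sample, with constants independent of the sample and of its size. No assumption on the true distribution is needed.

## VI. CONCLUSION

We have analyzed the symmetrized Kullback divergence and the average exchange ratio uniformly over subanalytic families, with the following results.

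1) Outside a bounded number of windows, the divergence is governed by a piecewise constant rational exponent, with error $O(1/D)$.
2) Between the windows, the exchange ratio follows the incomplete beta function law, with a summable error of optimal order.
3) The least number of temperatures for a prescribed exchange ratio is an integral of a known function of the heat capacity, up to an additive constant.

Several problems remain. Our proof does not give the dependence of the constants on the dimension or the degree. The uniform theorems do not cover a normal prior on an unbounded space, which is not subanalytic. Finally, the results concern exchanges in equilibrium, and bounds on the rate of convergence, such as the spectral gap bounds of [15], also require information about the updates at each temperature.

## REFERENCES

[1] Y. F. Atchadé, G. O. Roberts, J. S. Rosenthal, "Towards optimal scaling of Metropolis-coupled Markov chain Monte Carlo," Statistics and Computing, Vol. 21, pp. 555-568, 2011.

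[2] A. A. Balkema, C. Klüppelberg, S. I. Resnick, "Limit laws for exponential families," Bernoulli, Vol. 5, pp. 951-968, 1999.

[3] R. Cluckers, D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," Duke Math. J., Vol. 156, pp. 311-348, 2011.

[4] G. Comte, J.-M. Lion, J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," Illinois J. Math., Vol. 44, pp. 884-888, 2000.

[5] L. van den Dries, A. Macintyre, D. Marker, "The elementary theory of restricted analytic fields with exponentiation," Ann. of Math., Vol. 140, pp. 183-205, 1994.

[6] L. van den Dries, C. Miller, "Geometric categories and o-minimal structures," Duke Math. J., Vol. 84, pp. 497-540, 1996.

[7] K. Hukushima, K. Nemoto, "Exchange Monte Carlo method and application to spin glass simulations," J. Phys. Soc. Japan, Vol. 65, pp. 1604-1608, 1996.

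[8] Y. Iba, "Extended ensemble Monte Carlo," Int. J. Mod. Phys. C, Vol. 12, pp. 623-656, 2001.

[9] D. A. Kofke, "On the acceptance probability of replica-exchange Monte Carlo trials," J. Chem. Phys., Vol. 117, pp. 6911-6914, 2002.

[10] J.-M. Lion, J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," Ann. Inst. Fourier, Vol. 47, pp. 859-884, 1997.

[11] K. Nagata, S. Watanabe, "Analysis of exchange ratio for exchange Monte Carlo method," Proc. IEEE Symposium on Foundations of Computational Intelligence, 2007.

[12] K. Nagata, S. Watanabe, "Asymptotic behavior of exchange ratio in exchange Monte Carlo method," Neural Networks, Vol. 21, pp. 980-988, 2008.

[13] A. Opris, "On preparation theorems for $\mathbb R_{an,\exp}$-definable functions," Journal of Logic and Analysis, Vol. 15, 2023.

[14] C. Predescu, M. Predescu, C. V. Ciobanu, "The incomplete beta function law for parallel tempering sampling of classical canonical systems," J. Chem. Phys., Vol. 120, pp. 4119-4128, 2004.

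[15] P. Rudzis, "Spectral gap bounds for parallel tempering derived from the partition function," arXiv:2612.04551, 2026.

[16] S. Syed, A. Bouchard-Côté, G. Deligiannidis, A. Doucet, "Non-reversible parallel tempering: a scalable highly parallel MCMC scheme," J. R. Stat. Soc. B, Vol. 84, pp. 321-350, 2022.

[17] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[18] S. Watanabe, S. Amari, "Learning coefficients of layered models when the true distribution mismatches the singularities," Neural Computation, Vol. 15, pp. 1013-1033, 2003.
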